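\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\diag}{diag}
\newcommand{\V}{\mathbf{V}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Y}{\mathbf{Y}_{LL}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Dc}{\Delta_{\mathrm c}}
\newcommand{\Gst}{\Gamma_{\mathrm{st}}}

\begin{document}
\title{When are $\Delta$-stable voltages stable?\\ A square-root law for distribution networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polyhedral restrictions of the optimal power flow (OPF) problem certify that a load vector has a $\Delta$-stable power flow solution, that is, one whose complex voltages all lie within distance $\Delta$ of the nominal voltage. We ask for which $\Delta$ this requirement alone, with no condition on the loads, excludes both a second such solution and voltage collapse. On every radial network, the critical value $\Dc$ is of order $\sqrt\lambda$, where $\lambda$ is the smallest eigenvalue of the normalized grounded Laplacian. The constants depend only on the spread of the impedance angles, assumed to be less than $90^\circ$. If all lines have the same resistance-to-reactance ratio, then $2/\sqrt\lambda\le 1/\Dc\le 2/\sqrt\lambda+1$, and both bounds are tight. The standard non-singularity criterion certifies a radius of at most $\lambda$. We also show that the global optimum of the OPF problem that minimizes active load becomes unstable at essentially the same threshold. As a result, on long feeders, every restriction obtained by mapping a product of discs into itself misses the optimal value by an unbounded factor.
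\end{abstract}

\section{Introduction}
The optimal power flow (OPF) problem selects loads for which the AC power flow equations have a solution with acceptable voltages. Its usual formulation contains voltage limits but no stability constraint. It thereby relies on the expectation that a solution close to the nominal voltage is the only such solution and is safely away from voltage collapse.

In distribution networks, distributed generation and controllable loads put this expectation to the test, because an optimizer may now choose the direction of the flow on each line. Christianen, van Kempen, Vlasiou and Zwart \cite{CKVZ} study OPF in this setting. They call a voltage vector \emph{$\Delta$-stable} if each entry lies in a disc of relative radius $\Delta$ around a reference value, and they build polyhedra of loads that have a $\Delta$-stable solution. Their argument uses Brouwer's theorem and, as they point out, does not give uniqueness.

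We ask whether $\Delta$-stable voltages are in fact stable, and whether the loads determine them. Around the flat voltage profile there is a critical radius $\Dc$. Below it, no load has two $\Delta$-stable solutions and no $\Delta$-stable vector has a singular Jacobian. Above it, both statements fail. For a single line, $\Dc=1/2$. We determine $\Dc$ for general radial networks in terms of one eigenvalue. For example, on a feeder of identical lines, a radius of $10\%$ is safe with four lines and unsafe with six.

Most work on uniqueness restricts the loads. This includes the classical analysis in \cite{CB} and the fixed point conditions in \cite{BZ,WBLP,CS}; a Laplacian eigenvalue enters the load bound of \cite{BZ}. For radial networks with a common resistance-to-reactance ratio, a unique high-voltage solution exists whenever the equations are solvable \cite{DMS}. This does not say whether other solutions meet the voltage limits. Indeed, reverse flows can create additional solutions \cite{NT}, and \cite{WSL} exhibits a three-bus network with two solutions whose magnitudes are within $10\%$ of nominal.

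The closest work concerns conditions in voltage space. A convex set on which the Jacobian is non-singular is a domain of uniqueness \cite{WSL}, and local uniqueness implies non-singularity \cite{WLP}. A given set can be tested numerically by showing that certain optimization problems are infeasible \cite{WSL,DC}. The standard explicit test is the current criterion of \cite{WCW}, which is also the explicit certificate given for the subtree stability region in the recent work \cite{Dai}. For a common resistance-to-reactance ratio, \cite{DLC} describes the domain of convexity of the energy function by a matrix inequality that has to be checked at each voltage vector. To our knowledge, none of these works determines how wide the voltage limits may be, even in order of magnitude.

The contributions of this paper are the following.
\begin{enumerate}
\item For a common resistance-to-reactance ratio, we locate $1/\Dc$ in an explicit interval of length one, for every tree and all line lengths. We also give a criterion that accounts for line current limits and is exact up to a factor $1+O(\Delta)$.
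\item For unequal ratios, we determine $\Dc$ up to a factor that is independent of the size and topology of the network.
\item We solve the problem of minimizing the active load over $\Delta$-stable voltages and show when its optimum is unstable. For this objective, \cite{CKVZ} observes a gap of about $30\%$ on three nodes. We prove that the ratio between the optimum and any value certified by a self-map of discs grows linearly with the length of the feeder.
\end{enumerate}

Section \ref{sec:model} describes the model. Section \ref{sec:main} states the results and derives them from lemmas that are proved in the appendix. Section \ref{sec:examples} evaluates them on examples, and Section \ref{sec:conclusion} concludes.

\section{Model description}\label{sec:model}
\subsection{Notation}
We use the model of \cite{CKVZ}. The network is a tree with slack bus $0$, PQ buses $1,\dots,N$ and set of lines $\mathcal E$. A line is always written $e=(j,k)$ with $j$ the parent of $k$. It is a \emph{head line} if $j=0$, and an \emph{inner line} otherwise. We write $f\succeq e$ if line $f$ equals $e$ or lies downstream of $e$. A bar denotes complex conjugation.

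Line $e$ has impedance $z_e=r_e+\ii x_e\ne0$, with $r_e,x_e\ge0$, and admittance $y_e=1/z_e$. The \emph{spread} of the network is
\[
\gamma:=\max_{e,f}|\arg z_e-\arg z_f|\in[0,\pi/2].
\]
It equals $\pi/2$ only if there is both a purely resistive and a purely reactive line. The network is \emph{homogeneous} if $\gamma=0$. Let $\Y$ be the admittance matrix with the slack row and column removed, and let $\mathbf Z=\Y^{-1}$.

The slack voltage is $V_0=1$. All other vectors indexed by the PQ buses, including $\mathbf u:=\V-\one$, are extended by $0$ at the slack bus. We put $\nabla_e\phi=\phi_k-\phi_j$ and often use the identity
\begin{equation}\label{eq:parts}
\psi^T\Y\phi=\sum_e y_e\,\nabla_e\psi\,\nabla_e\phi .
\end{equation}
Define
\[
E(\phi)=\sum_e|y_e||\nabla_e\phi|^2,\quad
M(\phi)=\sum_e|y_e|\big(|\phi_j|^2+|\phi_k|^2\big),
\]
and
\begin{equation}\label{eq:lambda}
\lambda:=\min_{\phi\ne0}E(\phi)/M(\phi)\in(0,1].
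\end{equation}
If $\mathbf L$ is obtained from $\Y$ by replacing every $y_e$ by $|y_e|$, then $\lambda$ is the smallest eigenvalue of $\diag(\mathbf L)^{-1}\mathbf L$. The minimum in \eqref{eq:lambda} is the same over real and over complex vectors.

The \emph{uniform feeder} is a path of $N$ identical lines with the slack bus at one end. It has the positive eigenvector $\phi_j=\sin(\pi j/2N)$, so that
\begin{equation}\label{eq:path}
\lambda=1-\cos\frac{\pi}{2N}=2\sin^2\frac{\pi}{4N}.
\end{equation}

\subsection{Fixed point equation and stability}
The voltages determine the loads by $\s(\V)=-\diag(\V)\overline{\Y\mathbf u}$, that is,
\begin{equation}\label{eq:pf}
s_j(\V)=-\sum_{k\sim j}\bar y_{jk}\big(|V_j|^2-V_j\bar V_k\big),
\end{equation}
where the sum runs over the neighbors of $j$. We call $\V$ \emph{singular} if the real Jacobian of $\s$ is singular at $\V$, which is the usual static condition for voltage collapse. Equivalently, some $\delta\in\mathbb C^N\setminus\{0\}$ satisfies
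\begin{equation}\label{eq:kernel}
\bar V_j(\Y\delta)_j+\bar\delta_j(\Y\mathbf u)_j=0,\quad j=1,\dots,N.
\end{equation}

For non-zero voltages, the power flow equations with load $\s$ take the form
\[
\V=G_\s(\V):=\one-\mathbf Z\diag(\bar\V)^{-1}\bar\s .
\]
At a solution $\V$, the derivative of $G_\s$ is the real-linear map
\begin{equation}\label{eq:J}
J_\V\delta=-\mathbf Z\diag(\bar\V)^{-1}\diag(\Y\mathbf u)\,\bar\delta .
\end{equation}
Thus $\V$ is singular exactly when $1$ is an eigenvalue of $J_\V$. Let $\rho(\V)$ be the spectral radius of $J_\V$. We call $\V$ \emph{stable} if $\rho(\V)<1$ and \emph{unstable} if $\rho(\V)>1$. We use these two terms only for homogeneous networks. There they do not depend on the choice of the iteration, because they express the definiteness of the Hessian of the energy function (Lemma \ref{lem:form}).

\subsection{Critical radius and OPF formulation}
The set of $\Delta$-stable voltage vectors around the flat profile is
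\[
D_\Delta:=\{\V\in\mathbb C^N:\|\V-\one\|_\infty\le\Delta\}.
\]
As in the derivation of the restriction in \cite{CKVZ}, bounds on individual loads are taken to be redundant, so the feasibility region is $\s(D_\Delta)$. The \emph{critical radius} is
\[
\Dc:=\min\{\|\V-\one\|_\infty:\V\text{ is singular}\}.
\]
The vector $\one$ is non-singular, and $\V=\frac12\one$ satisfies \eqref{eq:kernel} with $\delta=\one$. Hence $0<\Dc\le1/2$.

\begin{remark}\label{rem:mid}
Since $\s$ is quadratic, $\s(\V+\delta)-\s(\V-\delta)$ is twice the derivative of $\s$ at $\V$ in the direction $\delta$. Therefore $\s$ is injective on any convex set without singular points, and it is not injective on any neighborhood of a singular point. This is well known \cite{WSL,WLP}. It shows that for $\Delta<\Dc$ every feasible load has exactly one $\Delta$-stable solution, while for $\Delta>\Dc$ some load has at least two.
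\end{remark}

Minimizing the active load, one of the two test objectives in \cite{CKVZ}, means maximizing the net generation $\Gamma(\V):=-\sum_{j=1}^N\Re s_j(\V)$. We compare
\[
\Gamma_{\max}:=\max_{\V\in D_\Delta}\Gamma(\V)
\quad\text{and}\quad
\Gst:=\max_{\V\in D_\Delta,\ \rho(\V)\le1}\Gamma(\V).
\]
A load $\s$ is \emph{certifiable} if $G_\s$ maps some product of closed discs of positive radii, contained in $D_\Delta$, into itself. The centers and radii are arbitrary. Self-maps of such products are the basis of the certificates in \cite{CKVZ,WBLP,CS} and of each step of the sequential method in \cite{CKVZ}.

\section{Main results}\label{sec:main}
There are three main results. The first two determine the critical radius, for homogeneous and for general networks. The third concerns the consequences for OPF.

\begin{theorem}\label{thm:hom}
For every homogeneous radial network,
\begin{equation}\label{eq:main}
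\frac{2}{\sqrt\lambda}\le\frac1{\Dc}\le\frac{2}{\sqrt\lambda}+1 .
\end{equation}
If $1/\Delta>2/\sqrt\lambda+1$, then every $\V\in D_\Delta$ is stable.
\end{theorem}

Section \ref{sec:small} shows that neither additive constant in \eqref{eq:main} can be improved. The proof uses two lemmas. Lemma \ref{lem:form} expresses stability through a quadratic form with one real variable per bus. The elimination of the angles behind it is due to \cite{DLC}. What we add is the representation \eqref{eq:QB}, which is monotone in the quantities that $D_\Delta$ controls. Lemma \ref{lem:alt} identifies voltage profiles that are nearly the worst ones. Throughout, we write
\[
v_j=|V_j|^2,\quad \ell_e=|V_k-V_j|^2,\quad c_e=\Re(V_j\bar V_k),
\]
so that $2c_e=v_j+v_k-\ell_e$.

\begin{lemma}\label{lem:form}
Let the network be homogeneous, $\Delta\le1/2$ and $\V\in D_\Delta$. Then $(1-\Delta)^2\le c_e\le(1+\Delta)^2$. For $\delta\in\mathbb C^N$ and $\xi\in\mathbb R^N$, define
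\begin{equation}\label{eq:H}
H_\V(\delta)=E(\delta)+\Re\sum_e|y_e|(\bar V_k-\bar V_j)
\Big(\frac{\delta_k^2}{V_k}-\frac{\delta_j^2}{V_j}\Big)
\end{equation}
and $Q_\V(\xi)=\sum_e|y_e|Q_e$, where
\begin{align}
Q_e&=\frac1{c_e}\Big[(\nabla_e\xi)^2-\ell_e\Big(\frac{\xi_j^2}{v_j}+\frac{\xi_k^2}{v_k}\Big)\Big]\label{eq:QA}\\
&=2\min_{t\in\mathbb R}\Big[\frac{(\xi_j-t)^2}{v_j}+\frac{(\xi_k-t)^2}{v_k}
-\Big|\frac1{V_j}-\frac1{V_k}\Big|^2t^2\Big].\label{eq:QB}
\end{align}
\begin{enumerate}
\item[(a)] $\rho(\V)<1\iff H_\V\succ0\iff Q_\V\succ0$.
\item[(b)] $\rho(\V)\le1\iff H_\V\succeq0\iff Q_\V\succeq0$.
\item[(c)] If $\V$ is not stable, then $\one+t\mathbf u$ is singular for some $t\in(0,1]$. If $\V$ is unstable, one can take $t<1$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:alt}
Let the network be homogeneous and $\Delta=\sqrt\lambda/2$. At least one of the two profiles $V_j^\pm=1\pm(-1)^{\operatorname{depth}(j)}\Delta$, $j=1,\dots,N$, is not stable.
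\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:hom}]
Lemmas \ref{lem:alt} and \ref{lem:form}(c) give $\Dc\le\sqrt\lambda/2$.

Now let $1/\Delta>2/\sqrt\lambda+1$, which means that $\varepsilon:=2\Delta/(1-\Delta)<\sqrt\lambda\le1$. The map $V\mapsto1/V$ sends the disc $|V-1|\le\Delta$ onto a disc of diameter $2\Delta/(1-\Delta^2)$. So every $\V\in D_\Delta$ satisfies
\[
\frac1{v_j}\ge\frac1{(1+\Delta)^2},\qquad
\Big|\frac1{V_j}-\frac1{V_k}\Big|^2\le\frac{\varepsilon^2}{(1+\Delta)^2}.
\]
Inserting these bounds in \eqref{eq:QB} gives
\begin{align*}
\frac{(1+\Delta)^2}2Q_e&\ge\min_t\big[(\xi_j-t)^2+(\xi_k-t)^2-\varepsilon^2t^2\big]\\
&=\frac{(\nabla_e\xi)^2-\varepsilon^2(\xi_j^2+\xi_k^2)}{2-\varepsilon^2}.
\end{align*}
Hence $Q_\V$ is at least a positive multiple of $E-\varepsilon^2M$, which is positive definite because $\varepsilon^2<\lambda$. All points of $D_\Delta$ are therefore stable, and in particular non-singular.
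\end{proof}

The profiles in Lemma \ref{lem:alt} carry large currents, which thermal limits may forbid. A current limit on line $e$ is a bound on $|V_k-V_j|$. The same quadratic form decides, up to a factor $1+O(\Delta)$, when such limits suffice.

\begin{corollary}\label{cor:limits}
Let the network be homogeneous and $0<\omega_e\le\Delta\le1/2$ for all $e$. Put $C=\{\V\in D_\Delta:|V_k-V_j|\le\omega_e\ \forall e\}$ and
\[
M_\omega(\phi)=\sum_e|y_e|\omega_e^2(\phi_j^2+\phi_k^2),\quad
\Lambda=\max_{\phi\in\mathbb R^N\setminus\{0\}}\frac{M_\omega(\phi)}{E(\phi)}.
\]
If $\Lambda<(1-\Delta)^4/(1+\Delta)^2$, then all points of $C$ are stable and $\s$ is injective on $C$. If $\Lambda>(1+\Delta)^4/(1-\Delta)^2$, then both statements are false.
\end{corollary}

\begin{proof}
For $\V\in C$, \eqref{eq:QA} gives $Q_\V\ge(1+\Delta)^{-2}E-(1-\Delta)^{-4}M_\omega$. As $C$ is convex, the first claim follows from Remark \ref{rem:mid}.

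For the second, move outward from the slack bus and set $V_k=V_j-\omega_e$ if $V_j\ge1$, and $V_k=V_j+\omega_e$ otherwise. Then $\V\in C$ and $Q_\V\le(1-\Delta)^{-2}E-(1+\Delta)^{-4}M_\omega$, so $\V$ is unstable. By Lemma \ref{lem:form}(c), the interior of $C$ contains a singular point, and Remark \ref{rem:mid} applies.
\end{proof}

The second main result shows that the square-root law does not depend on homogeneity.

\begin{theorem}\label{thm:gen}
For every radial network with spread $\gamma<\pi/2$,
\begin{equation}\label{eq:gen}
\cos(\gamma/2)\sqrt{\frac{\lambda}{20}}\le\Dc\le\sqrt{\frac{12\lambda}{\cos\gamma}} .
\end{equation}
The lower bound also holds for $\gamma=\pi/2$, so $\Dc\ge\sqrt{\lambda/40}$ in all cases.
\end{theorem}

The factor $1/\sqrt{\cos\gamma}$ is necessary; see Section \ref{sec:small}. The lower bound is the following estimate.

\begin{lemma}\label{lem:low}
If $\V\in D_\Delta$ is singular, then $\cos(\gamma/2)\le\Delta\sqrt{20/\lambda}$.
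\end{lemma}

The upper bound needs a different method. There is no longer a symmetric form whose loss of definiteness would produce a singular point. Instead, we first choose a perturbation and then construct voltages at which it lies in the kernel of the Jacobian. This is possible because \eqref{eq:pf} is linear in the variables $|V_j|^2$ and $V_j\bar V_k$, the fact underlying conic load flow \cite{Jabr}.

Suppose that there is a single head line and that the spread is at most $\gamma<\pi/2$. For $m\in\mathbb R_+^{\mathcal E}\setminus\{0\}$, define
\begin{gather}
A_e=\bar z_e\sum_{f\succeq e}\bar y_fm_f,\qquad F_e=\sum_{f\succeq e}|y_f|m_f,\label{eq:A}\\
\xi_0=0,\qquad\nabla_e\xi=2\Re A_e-m_e .\label{eq:xi}
\end{gather}
Here $m_e$ will be the first-order decrease of $\ell_e$, and $\xi_j$ the resulting increase of $v_j$. By the definition of the spread,
\begin{equation}\label{eq:sector}
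m_e\le\Re A_e,\qquad|z_e|F_e\cos\gamma\le\Re A_e\le|z_e|F_e .
\end{equation}
Thus $\nabla_e\xi\ge\Re A_e\ge m_e\ge0$. Since $F_e>0$ on the head line, $\xi_k>0$ for all $k\ne0$. For $\eta\in(0,1)$, let
\begin{equation}\label{eq:Phi}
\Phi_e(m)=\max\Big\{0,\ \frac{\eta}{1-\eta}\,\xi_j-\eta\,\xi_k\Big\}.
\end{equation}
The next two lemmas refer to this setting. Inequalities between vectors are entrywise.

\begin{lemma}\label{lem:build}
If $m\le\Phi(m)$, then $\Dc\le\frac{1+\sqrt2}{2}\,\eta$.
\end{lemma}

\begin{lemma}\label{lem:hardy}
If $m\ge\Phi(m)$, then $\eta^2\le8\lambda/\cos\gamma$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Lemma \ref{lem:low} gives the lower bound. For the upper bound, note that $\s$, $E$ and $M$ all split over the branches that leave the slack bus. So $\Dc$ and $\lambda$ are the minima of their values on these branches, and we may assume that there is one head line.

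If $8\lambda\ge\cos\gamma$, the bound follows from $\Dc\le1/2$. Otherwise, take $\eta$ with $\sqrt{8\lambda/\cos\gamma}<\eta<1$. The continuous map
\[
m\mapsto\frac{m+\Phi(m)}{1+\sum_e\Phi_e(m)}
\]
sends the simplex $\{m\ge0:\sum_em_e=1\}$ into itself. By Brouwer's theorem it has a fixed point, and there $\Phi(m)=\nu m$ with $\nu=\sum_e\Phi_e(m)$. Lemma \ref{lem:hardy} excludes $\nu\le1$, so Lemma \ref{lem:build} applies. Letting $\eta$ decrease to $\sqrt{8\lambda/\cos\gamma}$ gives $\Dc\le(2+\sqrt2)\sqrt{\lambda/\cos\gamma}$. Finally, $(2+\sqrt2)^2<12$.
\end{proof}

One might hope that an optimizer never visits the unstable part of $D_\Delta$. The third main result shows that minimizing the active load leads directly to it.

\begin{theorem}\label{thm:opf}
Let the network be homogeneous with impedance angle $\varphi<\pi/2$, and let $0<\Delta<1/3$.
\begin{enumerate}
\item[(a)] The unique maximizer of $\Gamma$ on $D_\Delta$ is given by
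\[
V_j^\circ=1-(-1)^{\operatorname{depth}(j)}\Delta e^{\ii\varphi},\quad j=1,\dots,N.
\]
It is stable if $1/\Delta>2/\sqrt\lambda+1$, and unstable if $1/\Delta<2\sqrt{1/\lambda-1}-1$.
\item[(b)] The net generation of any certifiable load is at most $\Gst$. If $\V^\circ$ is unstable, then $\Gst<\Gamma_{\max}$.
\item[(c)] On the uniform feeder with line admittance $y$,
\begin{align*}
\Gamma_{\max}&=|y|\Delta+4\Delta^2\Re(y)\,(N-\tfrac34),\\
\Gst&=|y|\Delta+4\Delta^2\Re(y)\,\big(\min\{N,N_\Delta\}+O(1)\big),
\end{align*}
where $N_\Delta=\pi/(4\sqrt2\,\Delta)$ and the implied constant is absolute.
\end{enumerate}
\end{theorem}

For fixed $\Delta$ and $y$, the ratio $\Gamma_{\max}/\Gst$ thus grows linearly in $N$. Neither sharper self-map estimates nor further iterations of a sequential method can close this gap. The proof uses two more lemmas.

\begin{lemma}\label{lem:self}
Every certifiable load has a power flow solution $\V\in D_\Delta$ with $\rho(\V)\le1$.
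\end{lemma}

\begin{lemma}\label{lem:loss}
On the uniform feeder, let $\Delta<1/3$, $N\ge N_\Delta$, $\V\in D_\Delta$ and $\rho(\V)\le1$. Then $\sum_e\ell_e\le4\Delta^2(N_\Delta+O(1))$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:opf}]
(a) Writing $\V=\mathbf u+\one$ and using \eqref{eq:parts} gives
\begin{equation}\label{eq:Gamma}
\Gamma(\V)=\sum_e\Re(y_e)\,\ell_e+\sum_{e=(0,k)}\Re(y_eu_k).
\end{equation}
Here $\Re y_e>0$. The two terms of a head line are both maximal exactly when $u_k=\Delta e^{\ii\varphi}$. The term of an inner line is maximal exactly when $u_k=-u_j$ and $|u_j|=\Delta$. Only $\V^\circ$ meets all these conditions.

The claim of stability is part of Theorem \ref{thm:hom}. For instability, let $\phi$ be a real minimizer in \eqref{eq:lambda} with $M(\phi)=1$. A head line contributes equally to $E(\phi)$ and $M(\phi)$, so the inner lines contribute at least $1-\lambda$ to $M(\phi)$. At $\V^\circ$, inner lines have $c_e=1-\Delta^2$ and $\ell_e=4\Delta^2$, and head lines have $c_e\ge1$. By \eqref{eq:QA},
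\[
(1-\Delta^2)\,Q_{\V^\circ}(\phi)\le\lambda-\frac{4\Delta^2}{(1+\Delta)^2}(1-\lambda).
\]
The right-hand side is negative if $1/\Delta+1<2\sqrt{1/\lambda-1}$.

(b) The net generation depends only on the load, so the first claim follows from Lemma \ref{lem:self}. The second holds because $\Gst$ is attained on a compact set that does not contain the unique maximizer.

(c) The value of $\Gamma_{\max}$ follows from \eqref{eq:Gamma}. It gives the upper bound on $\Gst$ for $N<N_\Delta$. For $N\ge N_\Delta$, use \eqref{eq:Gamma} and Lemma \ref{lem:loss}.

For the lower bound, let $n\le N$ be the largest positive integer with $\sqrt2\sin(\pi/4n)>2\Delta/(1-\Delta)$. It exists because $\Delta<1/3$. Since $1/\arcsin t=1/t+O(1)$ on $(0,1]$, we have $n=\min\{N,N_\Delta\}+O(1)$. Set $V_j=V^\circ_{\min\{j,n\}}$. By \eqref{eq:path} and Theorem \ref{thm:hom}, the first $n$ lines contribute to $H_\V$ a positive definite form in $\delta_1,\dots,\delta_n$. Each remaining line contributes $|y||\nabla_e\delta|^2$. So $\V$ is stable, and $\Gamma(\V)=|y|\Delta+4\Delta^2\Re(y)(n-\frac34)$.
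\end{proof}

\section{Numerical examples}\label{sec:examples}
This section shows that the bounds are tight and compares them with an existing criterion. All numbers are evaluations of closed formulas.

\subsection{Two-node and three-node networks}\label{sec:small}
\paragraph{Tightness of Theorem \ref{thm:hom}}
For a single line, $\lambda=1$, and \eqref{eq:kernel} has a non-zero solution exactly when $|V_1|=|V_1-1|$. So $\Dc=1/2$, and the left inequality in \eqref{eq:main} is an equality.

For the path with lines $(0,1)$ and $(1,2)$ and $\tau=|z_{01}/z_{12}|$, we have $\lambda=1-\sqrt{\tau/(1+\tau)}$. In the homogeneous case, \eqref{eq:QA} gives $Q_\V(\xi)=0$ for $\V=(4/3,2/3)$ and $\xi=(0,1)$. Hence $1/\Dc\ge3$, and the right inequality in \eqref{eq:main} becomes tight as $\tau\to0$.

\paragraph{Two $\Delta$-stable solutions}
Take $z_{01}=0.187$ and $z_{12}=0.004$. Theorem \ref{thm:hom} gives $0.0487<\Dc<0.0514$. The vectors
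\[
(1.084,\ 0.988)\quad\text{and}\quad(1.016,\ 0.912)
\]
both lie in $D_{0.1}$. Substitution in \eqref{eq:pf} shows that they have exactly the same loads, $s_1\approx-26.503$ and $s_2=23.712$. Their midpoint $(1.05,0.95)$ is therefore singular.

\paragraph{Dependence on the spread}
Now let $z_{01}/z_{12}=\tau e^{\ii\gamma}$ with $\gamma<\pi/2$. Let $\V$ be singular with non-zero entries and kernel vector $\delta$, and put $\xi_j=2\Re(V_j\bar\delta_j)$. Linearizing \eqref{eq:pf} at bus $2$ shows that the variation of $V_1\bar V_2$ equals $\xi_2$. Differentiating $|V_1\bar V_2|^2=v_1v_2$ then gives $v_2\xi_1=(v_2-\ell_{12})\xi_2$. At bus $1$ we get $\bar\delta_1=\xi_1-\tau e^{\ii\gamma}(\xi_2-\xi_1)$. These relations force $\xi_2\neq0$, and eliminating $\delta_1$ and $\xi_1$ yields
\[
(2\Re V_1-1)(v_2-\ell_{12})=2\tau\ell_{12}\Re(V_1e^{\ii\gamma}).
\]
Let $\tau\to\infty$. Then $\lambda\sim1/(2\tau)$, and $\Dc\to0$ by Theorem \ref{thm:gen}. At a singular point of $D_{\Dc}$, the left-hand side tends to $1$, and the right-hand side is at most $8\tau\Dc^2(\cos\gamma+\Dc)$. Thus $\Dc^2\ge(1-o(1))\lambda/(4\cos\gamma)$, which matches the upper bound in \eqref{eq:gen} up to an absolute constant.

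\subsection{Comparison with the current criterion}
The criterion of \cite{WCW} states that $\V$ is non-singular if
\begin{equation}\label{eq:wcw}
|V_j|>\sum_{k=1}^N|Z_{jk}|\,|(\Y\mathbf u)_k|\quad\text{for all }j.
\end{equation}
In a homogeneous network, $|\mathbf Z|=\mathbf L^{-1}$. The two real alternating profiles of amplitude $\Delta$ satisfy $|(\Y\mathbf u)_k|\ge\Delta L_{kk}$. The non-negative matrix $\mathbf L^{-1}\diag(\mathbf L)$ has spectral radius $1/\lambda$, so some row $j$ has sum at least $1/\lambda$. At the profile with $V_j=1-\Delta$, \eqref{eq:wcw} forces $\Delta<\lambda$. The criterion thus certifies at most the radius $\lambda$, whereas the true radius is about $\sqrt\lambda/2$.

On the uniform feeder with $N\ge2$, the right-hand side of \eqref{eq:wcw} equals $(2N^2-1)\Delta$ for these profiles and $j=N$. So the criterion requires $\Delta<1/(2N^2)$. In contrast, \eqref{eq:path} and \eqref{eq:main} give
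\[
1/\Dc=(4\sqrt2/\pi)\,N+O(1).
\]
Table \ref{tab} lists some values.

\begin{table}[ht]
\centering
\caption{Critical radius of the uniform feeder, in percent.}\label{tab}
\begin{tabular}{rccc}
\hline
$N$ & Lower bound \eqref{eq:main} & Upper bound \eqref{eq:main} & Limit of \eqref{eq:wcw}\\
\hline
2 & 21.29 & 27.06 & 12.50\\
4 & 12.12 & 13.80 & 3.13\\
6 & 8.44 & 9.23 & 1.39\\
10 & 5.25 & 5.55 & 0.50\\
12 & 4.42 & 4.63 & 0.35\\
50 & 1.09 & 1.12 & 0.02\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
On a radial network, $\Delta$-stability guarantees uniqueness and excludes voltage collapse up to a radius of order $\sqrt\lambda$, and no further. Below that radius, any restriction that certifies a $\Delta$-stable solution also certifies that it is the only one. Slightly above it, in homogeneous networks, the global optimum of a standard OPF problem is unstable. Part of the gap between a restriction and the true optimum then comes from operating points that ought to be excluded. These points carry large currents, and Corollary \ref{cor:limits} says when line limits remove them. The best constants in Theorem \ref{thm:gen} remain open, as does the extension to unbalanced multi-phase networks.

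\appendix

\subsection{Proof of Lemma \ref{lem:form}}
\begin{proof}
The bound $c_e\le(1+\Delta)^2$ is clear. Put $w=(u_j+u_k)/2$ and $h=(u_k-u_j)/2$. Then $|w|^2+|h|^2\le\Delta^2$, and
\[
c_e=|1+w|^2-|h|^2\ge(1-|w|)^2+|w|^2-\Delta^2\ge(1-\Delta)^2,
\]
because $(1-t)^2+t^2$ decreases on $[0,1/2]$.

In a homogeneous network, $\Y=e^{-\ii\varphi}\mathbf L$, and the phase cancels in \eqref{eq:J}. Equip $\mathbb C^N$ with the real inner product $\langle\psi,\delta\rangle=\Re(\bar\psi^T\mathbf L\delta)$. Then
\[
\langle\psi,J_\V\delta\rangle=-\Re\sum_j\bar\psi_j\bar\delta_j(\mathbf{Lu})_j/\bar V_j ,
\]
so $J_\V$ is self-adjoint. Summation by parts gives $H_\V(\delta)=\langle\delta,\delta-J_\V\delta\rangle$. This is the Hessian at $\V$ of the energy function $\frac12E(\mathbf u)+\Re\sum_je^{-\ii\varphi}s_j\log V_j$ with $\s$ fixed.

Since $J_\V(\ii\delta)=-\ii J_\V\delta$, the spectrum of $J_\V$ is symmetric about $0$. The smallest eigenvalue of $H_\V$ relative to the inner product is therefore $1-\rho(\V)$. This proves the first equivalences in (a) and (b). It also shows that $\rho(\V)=1$ implies that $\V$ is singular. Part (c) follows, since $\rho$ is continuous and $\rho(\one)=0$.

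Next, write $\delta_j=V_j(a_j+\ii b_j)$ with $a_j,b_j$ real, and $V_j\bar V_k=c_e+\ii\sigma_e$. Put $\alpha_e=a_j+a_k$ and $\beta_e=b_j-b_k$. Expanding \eqref{eq:H}, the coefficient of $|y_e|$ is
\begin{align*}
&2v_ja_j^2+2v_ka_k^2-\Re\big[(c_e+\ii\sigma_e)(\alpha_e+\ii\beta_e)^2\big]\\
&\quad=2v_ja_j^2+2v_ka_k^2-\frac{v_jv_k}{c_e}\alpha_e^2
+c_e\Big(\beta_e+\frac{\sigma_e}{c_e}\alpha_e\Big)^2,
\end{align*}
where we used $c_e^2+\sigma_e^2=v_jv_k$. With $\xi_j=v_ja_j$, the first three terms equal
\begin{equation}\label{eq:QC}
\frac{2\xi_j^2}{v_j}+\frac{2\xi_k^2}{v_k}-\frac{v_jv_k}{c_e}\Big(\frac{\xi_j}{v_j}+\frac{\xi_k}{v_k}\Big)^2 .
\end{equation}
Substituting $2c_e=v_j+v_k-\ell_e$ turns \eqref{eq:QC} into \eqref{eq:QA}. The bracket in \eqref{eq:QB} equals
\[
\frac{2c_e}{v_jv_k}t^2-2t\Big(\frac{\xi_j}{v_j}+\frac{\xi_k}{v_k}\Big)+\frac{\xi_j^2}{v_j}+\frac{\xi_k^2}{v_k},
\]
and twice its minimum is again \eqref{eq:QC}.

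On a tree, the $N$ numbers $\xi_j$ and the $N$ numbers $\beta_e+\sigma_e\alpha_e/c_e$ form a system of real linear coordinates for $\delta$. In these coordinates, $H_\V$ is the direct sum of $Q_\V$ and a positive definite form. This proves the remaining equivalences.
\end{proof}

\subsection{Proof of Lemma \ref{lem:alt}}
\begin{proof}
For real $\V$ and $\delta$, the coefficient of $|y_e|$ in \eqref{eq:H} is
\begin{equation}\label{eq:real}
(2-V_k/V_j)\delta_j^2+(2-V_j/V_k)\delta_k^2-2\delta_j\delta_k .
\end{equation}
Let $\phi$ be a real minimizer in \eqref{eq:lambda} with $M(\phi)=1$, and put $\beta=\sum_{e=(0,k)}|y_e|\phi_k^2$. Then $\beta\le E(\phi)=\lambda$ and $2\sum_e|y_e|\phi_j\phi_k=1-\lambda$. Let
\[
a=(1+\Delta)(1-2\Delta),\qquad b=(1-\Delta)(1+2\Delta).
\]
Define $\delta_j^\pm=a\phi_j$ where $V_j^\pm=1+\Delta$, and $\delta^\pm_j=b\phi_j$ where $V_j^\pm=1-\Delta$.

Each bus is high in one profile and low in the other. Adding \eqref{eq:real} over the two profiles therefore gives $A(\phi_j^2+\phi_k^2)-4ab\,\phi_j\phi_k$ on an inner line and $B\phi_k^2$ on a head line, where
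\begin{align*}
A&=\frac{1+3\Delta}{1+\Delta}a^2+\frac{1-3\Delta}{1-\Delta}b^2=2(1-9\Delta^2+12\Delta^4),\\
B&=\frac{1+2\Delta}{1+\Delta}a^2+\frac{1-2\Delta}{1-\Delta}b^2=2(1-6\Delta^2+8\Delta^4).
\end{align*}
Since $\lambda=4\Delta^2$, we have
\begin{align*}
2ab(1-\lambda)&=2(1-9\Delta^2+24\Delta^4-16\Delta^6)\\
&=A+\lambda(B-A).
\end{align*}
Consequently,
\begin{align*}
H_{\V^+}(\delta^+)+H_{\V^-}(\delta^-)&=A(1-\beta)+B\beta-2ab(1-\lambda)\\
&=2\Delta^2(3-4\Delta^2)(\beta-\lambda)\le0 .
\end{align*}
As $b>0$, at least one of $\delta^\pm$ is non-zero, and a zero vector contributes nothing to the sum. So $H_{\V^+}$ and $H_{\V^-}$ cannot both be positive definite.
\end{proof}

\subsection{Proof of Lemma \ref{lem:low}}
\begin{proof}
Multiply \eqref{eq:kernel} by $\bar\delta_j$, sum over $j$ and apply \eqref{eq:parts}. With products of vectors taken entrywise, this gives
\[
\sum_ey_e\Big[\nabla_e\delta\,\overline{\nabla_e(\V\delta)}+\nabla_e\mathbf u\,\overline{\nabla_e(\delta^2)}\Big]=0 .
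\]
Write $\delta_e=(\delta_j+\delta_k)/2$ and $u_e=(u_j+u_k)/2$. Then $\nabla_e(\V\delta)=(1+u_e)\nabla_e\delta+\delta_e\nabla_e\mathbf u$ and $\nabla_e(\delta^2)=2\delta_e\nabla_e\delta$. Since $|u_e|\le\Delta$ and $|\nabla_e\mathbf u|\le2\Delta$,
\[
\Big|\sum_ey_e|\nabla_e\delta|^2\Big|\le\Delta\sum_e|y_e||\nabla_e\delta|\big(|\nabla_e\delta|+6|\delta_e|\big).
\]
The $y_e$ lie in a sector of angle $\gamma$, so the left-hand side is at least $\cos(\gamma/2)E(\delta)$. Moreover,
\begin{align*}
\big(|\nabla_e\delta|+6|\delta_e|\big)^2&\le10\big(|\nabla_e\delta|^2+4|\delta_e|^2\big)\\
&=20\big(|\delta_j|^2+|\delta_k|^2\big).
\end{align*}
By the Cauchy--Schwarz inequality, the right-hand side is thus at most $\Delta\sqrt{20E(\delta)M(\delta)}\le\Delta\sqrt{20/\lambda}\,E(\delta)$. Divide by $E(\delta)>0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:build}}
\begin{proof}
Put $\theta=1-\eta$ and $\Delta=(1-\theta^2)/(1+\theta^2)$. Then
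\[
\frac\Delta\eta=\frac{1+\theta}{1+\theta^2}\le\frac{1+\sqrt2}2,
\]
so it suffices to find a singular point in $D_\Delta$.

We first construct the voltages. For each line, let
\[
h_e(\kappa)=\xi_k(\kappa-1)+\xi_j(1/\kappa-1).
\]
Then $h_e(1)=0$ and $\Phi_e(m)=\max\{0,h_e(\theta)\}$. Also $h_e(1/\theta)\ge h_e(\theta)$, because $\xi_k\ge\xi_j$. Since $0\le m_e\le\Phi_e(m)$, the equation $h_e(\kappa)=m_e$ has a root in $[\theta,1]$ and a root in $[1,1/\theta]$.

Move outward from $V_0=1$ and set $V_k=V_j/\kappa$. Use the second root if $V_j\ge\sqrt{1-\Delta^2}$, and the first root otherwise. Because $\theta\sqrt{1-\Delta^2}=1-\Delta$ and $\sqrt{1-\Delta^2}/\theta=1+\Delta$, all voltages stay in $[1-\Delta,1+\Delta]$. By construction,
\begin{equation}\label{eq:root}
\xi_kV_j/V_k+\xi_jV_k/V_j=\xi_j+\xi_k+m_e .
\end{equation}

We now construct the kernel vector. Put $T_e=\xi_j+A_e$, and define $\delta$ outward from $\delta_0=0$ by
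\[
\delta_jV_k+V_j\bar\delta_k=T_e .
\]
By \eqref{eq:xi}, $2\Re T_e$ equals the right-hand side of \eqref{eq:root}. Taking real parts shows that $2V_j\Re\delta_j=\xi_j$ implies $2V_k\Re\delta_k=\xi_k$. By induction this holds at every bus, and in particular $\delta\ne0$.

So in the direction $\delta$, the derivative of $|V_k|^2$ is $\xi_k$ and that of $V_j\bar V_k$ is $T_e$. By \eqref{eq:xi}, $\xi_k-\bar T_e=A_e-m_e$. For each line $f=(k,l)$ leaving bus $k$, we have $\xi_k-T_f=-A_f$. By \eqref{eq:pf}, the derivative of $-s_k$ is therefore
\[
\bar y_e(A_e-m_e)-\sum_{f=(k,l)}\bar y_fA_f ,
\]
which vanishes by \eqref{eq:A}. Hence $\V$ is singular.
\end{proof}

\subsection{Proof of Lemma \ref{lem:hardy}}
\begin{proof}
We use $\xi$ as the positive supersolution in the ground state method for Hardy inequalities; see, e.g., \cite{FS}. For each line, put
\[
\mu_e=\frac{m_e}{\xi_k},\qquad d_e=\frac{\nabla_e\xi}{\xi_k},\qquad w_e=\frac{|z_e|F_e}{\xi_k}.
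\]
By \eqref{eq:xi} and \eqref{eq:sector},
\[
0\le\mu_e\le d_e\le1,\qquad w_e\cos\gamma\le\frac{d_e+\mu_e}2\le w_e .
\]
The hypothesis gives $\mu_e\ge\eta(\eta-d_e)/(1-\eta)$. Together with $\mu_e\ge0$, this implies $3\mu_e\ge2\eta(\eta-d_e)$. Therefore
\begin{align}
\mu_e+w_e(d_e-w_e\cos\gamma)&\ge\mu_e+\frac{d_e^2-\mu_e^2}4\ge\frac{3\mu_e+d_e^2}4\nonumber\\
&\ge\frac{\eta^2+(\eta-d_e)^2}4\ge\frac{\eta^2}4 .\label{eq:weight}
\end{align}

Let $\phi$ be a real minimizer in \eqref{eq:lambda}. Replacing every increment $\nabla_e\phi$ by its absolute value preserves $E$ and does not decrease $M$. So we may assume that $0\le\phi_j\le\phi_k$ on every line. Then $M(\phi)\le2\sum_e|y_e|\phi_k^2$.

Put $\psi_0=0$ and $\psi_k=\phi_k^2/\xi_k$. On a line $e=(j,k)$, let $t=\phi_k/\xi_k$. We have $\psi_k=2t\phi_k-t^2\xi_k$ and $\psi_j\ge2t\phi_j-t^2\xi_j$, also when $j=0$. Hence $\nabla_e\psi\le2t\nabla_e\phi-t^2\nabla_e\xi$. Writing $\psi_k$ as the sum of the increments on the path to $k$ and exchanging the order of summation, we obtain
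\begin{align*}
\sum_e|y_e|\mu_e\phi_k^2&=\sum_e|y_e|m_e\psi_k=\sum_eF_e\nabla_e\psi\\
&\le\sum_e|y_e|\big(2w_e\phi_k\nabla_e\phi-w_ed_e\phi_k^2\big).
\end{align*}
Now use $2w_e\phi_k\nabla_e\phi\le w_e^2\phi_k^2\cos\gamma+(\nabla_e\phi)^2/\cos\gamma$ and \eqref{eq:weight}. This gives
\[
\frac{\eta^2}8M(\phi)\le\frac{\eta^2}4\sum_e|y_e|\phi_k^2\le\frac{E(\phi)}{\cos\gamma}=\frac{\lambda M(\phi)}{\cos\gamma}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:self}}
\begin{proof}
This is the classical Cauchy-estimate argument for self-maps of bounded domains. Complex analysis was applied to the map $G_\s$ in \cite{CS}.

Let $G_\s$ map a product of discs $\mathcal B\subseteq D_\Delta$ with center $\hat\V$ into itself. For $t\in(0,1)$, the map $(1-t)\hat\V+tG_\s$ sends $\mathcal B$ into its interior. By Brouwer's theorem, it has a fixed point $\V^t$ there. The map is anti-holomorphic, so its even iterates are holomorphic on the interior of $\mathcal B$, and they are uniformly bounded. Their derivatives at $\V^t$ are $(t\,DG_\s(\V^t))^{2n}$, and Cauchy's estimates bound them uniformly in $n$. So $DG_\s(\V^t)$ has spectral radius at most $1/t$.

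Let $t\to1$ along a sequence for which $\V^t$ converges. The limit $\V\in\mathcal B$ is a fixed point of $G_\s$, and $\rho(\V)\le1$ by continuity of the spectral radius.
\end{proof}

\subsection{Proof of Lemma \ref{lem:loss}}
\begin{proof}
Put $K=(1+\Delta)^4/(1-\Delta)^2=1+O(\Delta)$. By Lemma \ref{lem:form}(b) and \eqref{eq:QA}, every real $\xi$ satisfies
\[
\sum_e\ell_e(\xi_j^2+\xi_k^2)\le K\sum_e(\nabla_e\xi)^2 .
\]
Take $n=\lceil N_\Delta\rceil\le N$ and $\xi_j=\sin(\pi\min\{j,n\}/2n)$. Since $\xi_j^2+\xi_{n-j}^2=1$ for $0\le j\le n$, the sum of $\xi_j^2+\xi_k^2$ over the first $n$ lines is $n$. Hence $\sum_e(2-\xi_j^2-\xi_k^2)=n$, with all terms non-negative. By \eqref{eq:path} for a feeder of $n$ lines,
\[
\sum_e(\nabla_e\xi)^2=2n\sin^2\frac\pi{4n}\le\frac{\pi^2}{8n}\le4\Delta^2N_\Delta .
\]
Using $\ell_e\le4\Delta^2$, we conclude that
\begin{align*}
2\sum_e\ell_e&=\sum_e\ell_e(\xi_j^2+\xi_k^2)+\sum_e\ell_e(2-\xi_j^2-\xi_k^2)\\
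&\le4\Delta^2(KN_\Delta+n).
\end{align*}
The claim follows because $(K-1)N_\Delta=O(1)$ and $n\le N_\Delta+1$.
\end{proof}

\end{document}
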